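# Constrained Online Learning with Fixed and Low-Rank Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained online convex optimization (COCO), a learner must keep its regret small while limiting its cumulative constraint violation (CCV). Sarkar and Sinha showed that, in fixed dimension $d$, every no-regret learner can be forced to incur $\mathsf{CCV}=\Omega\big((\log T)^{\frac{d-1}{d+1}}/\log\log T\big)$. Their adversary steers the learner with losses that point in all directions. We ask how much violation remains when the loss never changes, or when the losses depend on only $k<d$ linear features of the action.

We determine the minimax rate for every such $k$, with arbitrary convex constraints and $O(\sqrt T)$ regret. It is $\Theta((\log T)^{1-2/d})$ for $1\le k\le d-2$, and $\Theta((\log T)^{1-2/d}(\log\log T)^{2/d})$ for $k=d-1$. A single linear loss, announced in advance, is as hard as the whole class $k=1$. In the plane it therefore forces exactly $\Theta(\log\log T)$ violation. The upper bounds rest on a new inequality for nested convex bodies that are cut near the centers of their fibers. We also show that a fixed nonlinear convex loss can force a positive power of $\log T$ in the plane.

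## 1 Introduction

COCO is played for $T$ rounds on a convex body $\mathcal X$ contained in the unit ball $\mathbb B\subset\mathbb R^d$, where $d\ge2$ is fixed. On round $t$ the learner picks $x_t\in\mathcal X$. An adaptive adversary then reveals a loss $f_t$ and a constraint $g_t$, both convex and $1$-Lipschitz. Let
$$S_t=\{x\in\mathcal X: g_\tau(x)\le0\text{ for all }\tau\le t\},\qquad S_0=\mathcal X .$$

**Assumption 1.1 (Common feasibility).** $S_T\neq\emptyset$.

The two performance measures are
$$\mathsf{Regret}_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in S_T}\sum_{t=1}^Tf_t(x),\qquad \mathsf{CCV}_T=\sum_{t=1}^T g_t(x_t)^+ .$$

Sarkar and Sinha [1] describe two extremes. If the losses vanish, nested projections keep the CCV bounded. If the losses are unrestricted, a layered sphere packing forces the lower bound quoted in the abstract. They attribute this lower bound to the geometry of the constraints alone. However, their adversary also needs a new loss in each phase, to lead the learner to the next cap that it will cut off.

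This raises the question of what the constraints can force with less help from the losses. The simplest case is a linear program whose objective is known and whose constraints arrive online. We place that case in the following scale.

**Definition 1.2 (Rank).** Fix a $k$-dimensional subspace $E\subseteq\mathbb R^d$, with orthogonal projection $\pi$. An instance has *rank $k$* if every loss has the form $f_t=\phi_t\circ\pi$, with $\phi_t:E\to\mathbb R$ convex and $1$-Lipschitz. The constraints are unrestricted.

The directions in $W=E^\perp$ represent auxiliary variables, which affect feasibility but not cost. For $\mathcal X=\mathbb B$, define
$$V_k(R,T)=\inf_{\mathcal A:\ \sup_I\mathsf{Regret}_T(\mathcal A,I)\le R}\ \sup_I\ \mathsf{CCV}_T(\mathcal A,I),$$
where $\mathcal A$ ranges over deterministic algorithms and $I$ over rank-$k$ instances.

**Key algorithmic ideas.** Our learner plays a weighted barycenter of the feasible set, with weights that are constant along $W$. This has two effects. First, only $O(\log T)$ rounds have a violation larger than $1/T$. Second, each action is well centered in its $W$-fiber. We show that cutting off such a point amounts to cutting at an edge, where a two-dimensional cone of normals is available. Such cuts use up the feasible set faster than the round caps of [1].

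### 1.1 Main Results

**Theorem 1.3 (Minimax violation).** Fix $0<\delta<1/2$. There is a constant $C_d$ such that, for large $T$ and $C_d\sqrt T\le R\le T^{1-\delta}$,
$$V_k(R,T)=\begin{cases}\Theta\big((\log T)^{1-2/d}\big),&1\le k\le d-2,\\[2pt] \Theta\big((\log T)^{1-2/d}(\log\log T)^{2/d}\big),&k=d-1.\end{cases}$$
For $k=1$, the lower bound holds even when the loss is one linear function known to the learner.

Thus, for $d\ge3$, one fixed linear loss is as hard as adversarial convex losses in $d-2$ variables. On the other hand, a single direction that the losses ignore puts the CCV strictly below the lower bound of [1].

The planar rate $\log\log T$ comes from low rank. Keeping the loss fixed is not enough to obtain it.

**Theorem 1.4 (A fixed nonlinear loss).** There is an absolute constant $\alpha>0$ with the following property. For fixed $\delta>0$ and large $T$, there is a convex $1$-Lipschitz function $f$ on the unit disc such that every deterministic algorithm with regret at most $T^{1-\delta}$ for the losses $f_t\equiv f$ can be forced to incur $\mathsf{CCV}_T=\Omega((\log T)^\alpha)$.

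| Reference | Losses | CCV at $O(\sqrt T)$ regret |
|---|---|---|
| [1], [6] | arbitrary | $O(\sqrt T)$ |
| [3] | arbitrary, $d=2$ | $O(T^{1/3})$ |
| [1] | changing, rank $d$ | $\Omega\big((\log T)^{\frac{d-1}{d+1}}/\log\log T\big)$ |
| **This paper** | rank $d-1$ | $\Theta\big((\log T)^{1-2/d}(\log\log T)^{2/d}\big)$ |
| **This paper** | fixed linear, or rank $1,\dots,d-2$; $d\ge3$ | $\Theta\big((\log T)^{1-2/d}\big)$ |
| **This paper** | fixed linear, $d=2$ | $\Theta(\log\log T)$ |
| **This paper** | fixed convex, $d=2$ | $\Omega((\log T)^\alpha)$ |

**Organization.** Section 2 reviews earlier work, and Section 3 collects geometric tools. Section 4 gives the algorithm and the upper bounds. Section 5 proves the lower bounds, and Section 6 states an open problem.

## 2 Related work

Sinha and Vaze [2] obtained $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ CCV. Sarkar and Sinha [1] removed the logarithm in fixed dimension by analyzing nested projections through self-contracted curves. Balasundaram, Mahendran and Vaze [3] obtained $O(T^{1/3})$ in the plane by charging each cut to area or perimeter. They later showed that the projection algorithm itself can incur polynomial CCV [4]. These bounds do not exploit the rank of the losses.

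A fixed loss with shrinking feasible sets is the CONES model of [5], in which the cost is the learner's movement. For a strongly convex loss, Sarkar and Chakrabartty [6] proved that the optimal movement is $\Theta(\sqrt{\log T})$. That lower bound does not transfer to violation: their minimizers zigzag, and each stays close to the next feasible set. Our Lemma 5.2 combines the trigger phases of [1] with the stop-or-continue argument and constant-factor phase growth of [6].

Several other ingredients have precedents. The algorithm borrows from the center-of-gravity method [7], continuous weighting [8], and the negative-power weights of [9]. Measuring a convex body through distances from outside points goes back to Dudley [10] and to Bronshteyn and Ivanov [11]. Tracking the volumes of parallel bodies at several scales is a technique from contextual search [12]. The curve in Section 5.4 is inspired by rough vertical curves in the Heisenberg group [13, 14].

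## 3 Preliminaries

We write $|K|$ for volume and $\operatorname{wd}_u(K)=\max_{y,z\in K}\langle u,y-z\rangle$ for the width in a unit direction $u$. The letters $c,C$ denote positive constants that depend only on $d$, and on $\kappa$ or $\delta$ where these appear.

We use two classical facts about a convex body $K\subset\mathbb R^d$ [15].

* **John's theorem.** Some invertible affine map $J$ satisfies $\frac1d\mathbb B\subseteq JK\subseteq\mathbb B$.
* **Minkowski's centroid inclusion.** If $b$ is the centroid of $K$, then $b-K\subseteq d(K-b)$.

**Definition 3.1 (Central point).** Let $W$ be a subspace and $0<\kappa\le1$. A point $x\in K$ is *$\kappa$-central along $W$* if $x-\kappa w\in K$ whenever $w\in W$ and $x+w\in K$.

The definition involves only the fiber $K\cap(x+W)$. A central point may therefore be arbitrarily close to the boundary of $K$.

Put $q=d+1$. The following lemma is proved in Appendix A.

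**Lemma 3.2 (Weighted barycenters).** There is a constant $A=A(d)\ge2$ with the following property. Let $G$ be a continuous convex function on a convex body $K$, with minimum $G_{\min}>0$. Let $\bar x$ be the barycenter of the density proportional to $G^{-q-1}$ on $K$. Put $L_r=\{x\in K:G(x)\le rG_{\min}\}$ and $\Delta=L_2-L_2$. Then
$$\int_KG^{-q}\le q\,G_{\min}^{-q}|L_2|,\tag{3.1}$$
$$\bar x+A^{-1}\Delta\subseteq L_A\subseteq\bar x+A\Delta.\tag{3.2}$$

## 4 Low-Rank COCO via Weighted Barycenters

Set $\Gamma=32q^2A$. The algorithm keeps a function $G_t(x)$ that measures how much of the regret budget against $x$ is unspent. Points with little budget left receive large weight.

> **Algorithm 1: Nested Weighted Barycenter**
>
> Initialize $K_0=\mathcal X$ and $G_0(x)=1+\|\pi x\|^2+\Gamma/T$. For $t=1,\dots,T$:
>
> 1. Play the barycenter $x_t$ of the density proportional to $G_{t-1}^{-q-1}$ on $K_{t-1}$.
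> 2. Observe $f_t$ and $g_t$, and take a subgradient $\ell_t\in\partial\phi_t(\pi x_t)\subseteq E$.
> 3. Set $G_t(x)=G_{t-1}(x)+\langle\ell_t,x-x_t\rangle/\sqrt T+\Gamma/T$.
> 4. Set $K_t=\mathcal X\cap(S_t+T^{-1}\mathbb B)$.

**Remark (Computation).** Step 1 evaluates a $d$-dimensional integral. We make no claim of efficiency in high dimension.

### 4.1 Bounding the Depth of Central Cuts

The next lemma is our main geometric result. Define $\Lambda_1(\varepsilon)=\log(2/\varepsilon)$, and $\Lambda_n(\varepsilon)=1$ for $n\ge2$.

**Lemma 4.1 (Central cuts).** Let $W$ have dimension $n$, with $1\le n\le d-1$. Let $\mathbb B\supseteq K_0\supseteq\dots\supseteq K_T$ be nonempty compact convex sets. Suppose each $x_t$ is $\kappa$-central along $W$ in $K_{t-1}$, and put $h_t=\operatorname{dist}(x_t,K_t)$. Then for $0<\varepsilon\le1$,
$$\sum_{t:\,h_t\ge\varepsilon}h_t^{d/2}\le C\,\Lambda_n(\varepsilon).$$

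Centrality is essential, since the packing in [1] makes about $h^{-(d+1)/2}$ cuts of depth $h$.

**Proof outline.** Suppose first that the body is wide in the direction of the cut. We show that the normal of the cut can then be tilted toward $E$ without losing much depth. This makes the cut visible to a large set of probe points, in a metric matched to the angle between the normal and $E$. A change of coordinates reduces the general case to the wide one.

**Proof.** Put $E=W^\perp$, with orthogonal projection $\pi$. A *cut of depth* $h\in(0,1]$ consists of nonempty compact convex sets $K'\subseteq K\subseteq\mathbb B$, a $\kappa$-central point $x\in K$, and a unit vector $u$ such that
$$\langle u,z-x\rangle\le-h\qquad\text{for all }z\in K'.$$
The cut is *$\rho$-wide* if $\operatorname{wd}_u(K)\ge2\rho$. Put $\beta_0=\rho\kappa/24$.

**Claim 4.2.** For every $\rho$-wide cut there are a point $p\in K$ and a unit vector $v\in E$ such that
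$$\langle u+\beta v,z-p\rangle\le-h/2\qquad\text{for all }z\in K',\ 0\le\beta\le\beta_0 .$$

*Proof.* It suffices to find $p$, $v$ and $H\ge h$ with
$$\langle u,z-p\rangle\le-H,\qquad\langle v,z-p\rangle\le\frac{12H}{\rho\kappa}\qquad(z\in K').$$
Let $x^+$ maximize $\langle u,\cdot\rangle$ on the fiber $K\cap(x+W)$, and put $\sigma=\langle u,x^+-x\rangle\ge0$. If $x+w$ lies in the fiber, so does $x-\kappa w$, and hence $\langle u,w\rangle\ge-\sigma/\kappa$. Therefore
$$\langle u,z-x^+\rangle\ge-2\sigma/\kappa\qquad\text{for all }z\text{ in the fiber}.\tag{4.1}$$

Since the cut is wide, some $y\in K$ has $|\langle u,y-x^+\rangle|\ge\rho$. If this inner product is positive, take $p=y$, $H=h+\rho$, and any unit $v\in E$. This works because $\|z-p\|\le2$.

Otherwise take $p=x^+$ and $H=h+\sigma$, and put $r=6H/(\rho\kappa)$. If $r\ge1$, any unit $v\in E$ works again. So suppose $r<1$, and let
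$$\xi=\pi p-\tfrac r2\,\pi(y-p).$$
Suppose that $\xi=\pi z'$ for some $z'\in K'$. Then $z''=(z'+\frac r2y)/(1+\frac r2)$ lies in $K$ and has $\pi z''=\pi p$, so it lies in the fiber. But
$$\langle u,z''-p\rangle\le-r\rho/3=-2H/\kappa<-2\sigma/\kappa,$$
which contradicts (4.1).

Hence $\xi\notin\pi K'$, and some unit $v\in E$ satisfies $\langle v,z-\xi\rangle\le0$ on $K'$. Since $\|\xi-\pi p\|\le r$, we get $\langle v,z-p\rangle\le r$ on $K'$. ∎

For $\theta\in\{1,\frac12,\frac14,\dots\}$, put $Q=\pi+\theta(I-\pi)$ and $\|z\|_\theta^2=\langle z,Qz\rangle$. Define
$$\Psi_\theta(K)=\int_{4\mathbb B}\min_{z\in K}\|z-a\|_\theta^2\,da .$$
This potential increases as $K\subseteq\mathbb B$ shrinks, and it lies in $[0,25|4\mathbb B|]$. Write $u_W=u-\pi u$.

**Claim 4.3.** For a $\rho$-wide cut, choose $\theta$ with $\theta/2<\max\{h,\|u_W\|\}\le\theta$. Then
$$\Psi_\theta(K')-\Psi_\theta(K)\ge c\,\beta_0\,h^{d/2}\,\theta^{(1-n)/2}.$$

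*Proof.* Take $p,v$ from Claim 4.2, and let
$$\mathcal N=\{\lambda u+\beta v:\tfrac12\le\lambda\le1,\ 0\le\beta\le\beta_0/2\}.$$
Every $\nu\in\mathcal N$ satisfies $\langle\nu,z-p\rangle\le-h/4$ on $K'$. Let $\mathcal P$ be the set of probe points
$$a=p+Q^{-1}\nu+\zeta,\qquad\nu\in\mathcal N,\quad\|\zeta\|_\theta^2\le h/4 .$$
The choice of $\theta$ gives $\|Q^{-1}u\|\le\sqrt2$ and $\|\zeta\|\le\frac12$, so $\mathcal P\subseteq4\mathbb B$. For $a\in\mathcal P$ and $z\in K'$,
$$\|z-a\|_\theta^2-\|p-a\|_\theta^2=\|z-p-\zeta\|_\theta^2-\|\zeta\|_\theta^2-2\langle\nu,z-p\rangle\ge h/4 .$$
Since $p\in K$, the potential rises by at least $h|\mathcal P|/4$.

It remains to bound $|\mathcal P|$. The set $Q^{1/2}\mathcal P$ is a translate of $Q^{-1/2}\mathcal N+\frac{\sqrt h}2\mathbb B$. The parallelogram $Q^{-1/2}\mathcal N$ has a side $\frac{\beta_0}2v$, and its height over that side is at least $\|u_W\|/(2\sqrt\theta)$.

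* If $\|u_W\|>\theta/2$, its area is at least $\beta_0\sqrt\theta/8$. Take its product with an orthogonal $(d-2)$-ball of radius $\sqrt h/2$.
* Otherwise $h>\theta/2$. Take the product of the side $\frac{\beta_0}2v$ with an orthogonal $(d-1)$-ball of that radius.

In both cases $|Q^{1/2}\mathcal P|\ge c\beta_0\sqrt\theta\,h^{(d-2)/2}$. Dividing by $\det Q^{1/2}=\theta^{n/2}$ proves the claim. ∎

Consider any collection of $\rho$-wide cuts of depth at least $\varepsilon'$ along one nested sequence. Telescoping each $\Psi_\theta$ separately gives
$$\sum h^{d/2}\le\frac C\rho\sum_{\theta\ge\varepsilon'}\theta^{(n-1)/2}\le\frac C\rho\,\Lambda_n(\varepsilon').\tag{4.2}$$

*Reduction to wide cuts.* For each $t$ with $h_t\ge\varepsilon$, let $u_t$ be the unit vector pointing from the projection of $x_t$ onto $K_t$ toward $x_t$. Then $\langle u_t,z-x_t\rangle\le-h_t$ on $K_t$, and $h_t\le\operatorname{wd}_{u_t}(K_{t-1})\le2$.

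Group these indices by the pair $(\omega,i)$, where $\omega\in\{2,1,\frac12,\dots\}$ and $i\in\mathbb Z$ satisfy
$$\omega/2<\operatorname{wd}_{u_t}(K_{t-1})\le\omega,\qquad 2^{i-1}<|K_{t-1}+\omega\mathbb B|\le2^i .$$
The volume lies between $\omega^d|\mathbb B|$ and $3^d|\mathbb B|$. So each $\omega$ occurs in at most $C\log(4/\omega)$ groups.

Fix a group with first index $t_0$, and let $J$ be a John map for $K_{t_0-1}+\omega\mathbb B$. For every $t$ in the group, $J(K_{t-1}+\omega\mathbb B)$ lies in $\mathbb B$ and has volume at least $\frac12|\frac1d\mathbb B|$. All its widths are therefore at least some $c_0=c_0(d)\in(0,1]$.

Choose a unit vector $u_t'$ and a number $\lambda_t>0$ such that $\langle u_t',Jy-Jz\rangle=\lambda_t\langle u_t,y-z\rangle$ for all $y,z$. Then
$$c_0\le\lambda_t\operatorname{wd}_{u_t}(K_{t-1}+\omega\mathbb B)\le3\omega\lambda_t .$$
Centrality is affine invariant when $W$ is replaced by its image under the linear part of $J$. In the new coordinates, step $t$ is thus a $(c_0/12)$-wide cut of depth $c_0h_t/(3\omega)\in[c_0\varepsilon/6,1]$.

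By (4.2), the group contributes at most $C\omega^{d/2}\Lambda_n(\varepsilon)$ to $\sum h_t^{d/2}$. The series $\sum_\omega\omega^{d/2}\log(4/\omega)$ converges, which proves the lemma. ∎

### 4.2 Regret and CCV Bounds for Algorithm 1

**Lemma 4.4.** Algorithm 1 is well defined, and for $T\ge2$ it has the following properties.

1. $\mathsf{Regret}_T\le(2+2\Gamma)\sqrt T$.
2. Each $x_t$ is $A^{-2}$-central along $W$ in $K_{t-1}$.
3. At most $C\log T$ rounds have $x_t\notin K_t$.

**Proof.** Fix $x^\star\in S_T$. Each $K_t$ contains $x^\star+\frac1{2T}(\mathcal X-x^\star)$, so it is a convex body.

We show by induction that $G_t\ge\Gamma/(2T)$ on $K_t$. This holds for $t=0$. On round $t$, write $G=G_{t-1}$ and $K=K_{t-1}$, and use the notation of Lemma 3.2.

Let $x^\circ$ minimize $G$ on $K$. Since $G$ equals $\|\pi x\|^2$ plus an affine function, first-order optimality gives $\|\pi(x-x^\circ)\|^2\le G(x)$ on $K$. Also $G(x_t)\le AG_{\min}$ by (3.2). Hence $\|\pi(x-x_t)\|\le2\sqrt{AG(x)}$, and the function $a(x)=\langle\ell_t,x-x_t\rangle/\sqrt T$ satisfies
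$$a^2\le4AG/T\qquad\text{on }K.\tag{4.3}$$
It follows that $|a|\le G+A/T$. So $G_t\ge(\Gamma-A)/T\ge\Gamma/(2T)$ on $K$, which completes the induction.

*Part 1.* We have
$$0<G_T(x^\star)\le2+2\Gamma-T^{-1/2}\sum_t\langle\ell_t,x_t-x^\star\rangle .$$
Convexity of the losses gives the regret bound.

*Part 2.* Suppose $x_t+w\in K$ with $w\in W$. Since $G$ is constant along $W$, we have $x_t+w\in L_A$. By (3.2), $w\in A\Delta$. The set $\Delta$ is symmetric, so $x_t-A^{-2}w\in x_t+A^{-1}\Delta\subseteq K$.

*Part 3.* Put $\xi=a/G$, so that $G_t=G\,(1+\xi+\Gamma/(TG))$. By (4.3) and the induction,
$$|\xi|\le\frac1{2q},\qquad 2q\xi^2\le\frac{\Gamma}{TG}\le2 .$$
In particular $G_t\le4G$ on $K$. Bernoulli's inequality gives
$$(1+\xi+2q\xi^2)^q\ge1+q\xi+2q^2\xi^2\ge(1-q\xi)^{-1}.$$
Therefore $G_t^{-q}\le G^{-q}-qaG^{-q-1}$ on $K$. The last term integrates to zero, because $x_t$ is the barycenter. So the potential $\Phi_t=\int_{K_t}G_t^{-q}$ satisfies
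$$\Phi_t\le\Phi_{t-1}-\int_{K_{t-1}\setminus K_t}G_t^{-q}.$$

If $x_t\notin K_t$, then the convex set $K_t$ misses at least half of the symmetric set $x_t+A^{-1}\Delta\subseteq L_A$. By (3.1), the last integral is then at least
$$\tfrac12A^{-d}|L_2|\,(4AG_{\min})^{-q}\ge c\,\Phi_{t-1}.$$
Thus $\Phi$ never increases, and it shrinks by a constant factor on each such round. Finally,
$$\Phi_0\le|\mathcal X|,\qquad\Phi_T\ge(2T)^{-d}(2+2\Gamma+2\sqrt T)^{-q}|\mathcal X| ,$$
so there are at most $C\log T$ such rounds. ∎

**Theorem 4.5 (Performance bounds).** On every rank-$k$ instance with $1\le k\le d-1$, Algorithm 1 has $\mathsf{Regret}_T=O(\sqrt T)$ and
$$\mathsf{CCV}_T=\begin{cases}O\big((\log T)^{1-2/d}\big),&k\le d-2,\\ O\big((\log T)^{1-2/d}(\log\log T)^{2/d}\big),&k=d-1.\end{cases}$$

**Proof.** Put $h_t=\operatorname{dist}(x_t,K_t)$. Then $g_t(x_t)^+\le\operatorname{dist}(x_t,S_t)\le h_t+1/T$. By Lemma 4.4, at most $M=\lceil C\log T\rceil$ of the $h_t$ are nonzero. Those smaller than $1/M$ sum to at most $1$. For the others, Hölder's inequality and Lemma 4.1 give
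$$\sum_{h_t\ge1/M}h_t\le M^{1-2/d}\big(C\Lambda_{d-k}(1/M)\big)^{2/d}.\qquad∎$$

**Remark (Unknown subspace).** The learner need not know $E$ or $k$. It can use the span of the subgradients seen so far, and reinitialize $G$ whenever that span grows. There are at most $k$ such rounds, each costing at most $2$ in regret and in violation. The proof of Lemma 4.4 applies between them. The actions are central along a subspace containing $W$, and hence along $W$, so Theorem 4.5 still holds.

## 5 Lower Bounds

### 5.1 Scheduling the Losses and the Constraints

All three constructions use the same adversary. It leads the learner through targets $z_1,z_2,\dots$ and cuts each one off when the learner arrives.

**Definition 5.1 (Ladder).** Let $m\ge2$ and $0<h\le1\le\chi$. An *$(m,h,\chi)$-ladder* consists of points $z_1,\dots,z_m\in\chi\mathbb B$ and, for each $j<m$, an affine function $\psi_j$, a convex function $F_j$ and a number $\gamma_j\in[\chi^{-m},1]$. Both functions are $\chi$-Lipschitz and vanish at $z_j$. With $P_j=\operatorname{conv}\{z_j,\dots,z_m\}$, we require:

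* **(a)** $\psi_j(z_l)\ge h$ for $l>j$;
* **(b)** $F_j\ge\gamma_j\psi_j/h$ on $P_j$;
* **(c)** $F_j(z_l)\le\gamma_j\chi^{l-j}$ for $l>j$.

If $F_j$ is affine, it suffices to check (b) at the points $z_l$.

**Lemma 5.2 (Forcing).** There is $c=c(\chi,\delta)>0$ such that the following holds for large $T$. Given an $(m,h,\chi)$-ladder with $m\le c\log T$, every deterministic algorithm on $\mathbb B$ with regret at most $R\le T^{1-\delta}$ can be forced to incur $\mathsf{CCV}_T\ge cmh$. The adversary uses only the losses $x\mapsto\chi^{-2}F_j(\chi x)$.

**Proof.** Replace each $z_j$ by $z_j/\chi$. Rescale $F_j$ and $\psi_j$ as in the statement, and divide $h$ and $\gamma_j$ by $\chi^2$. The points now lie in $\mathbb B$ and the functions are $1$-Lipschitz. The other conditions hold with $\chi^3$ in place of $\chi$, and we rename this number $\chi$.

Put $b_j=(R+m)(7\chi)^j$ and $n_j=\lceil2b_j/\gamma_j\rceil$. Then $2b_j\le n_j\gamma_j\le3b_j$. For small $c$ and large $T$,
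$$\sum_{j<m}n_j\le(R+m)(7\chi^2)^m\le T .$$

During phase $j<m$ the loss is $F_j$. Let $\hat x_t$ be the projection of $x_t$ onto $P_j$.

* If $\psi_j(\hat x_t)\le h/2$, reveal $g_t=\operatorname{dist}(\cdot,P_{j+1})$ and end the phase.
* Otherwise reveal $g_t=\operatorname{dist}(\cdot,P_j)$.

If phase $j$ has not ended after $n_j$ rounds, *freeze*: repeat $F_j$ and $\operatorname{dist}(\cdot,P_j)$ until time $T$. If all phases end, repeat the last loss with zero constraints. In either case $z_m$ is feasible.

The round that ends phase $j$ has violation
$$\operatorname{dist}(x_t,P_{j+1})\ge\operatorname{dist}(\hat x_t,P_{j+1})\ge h/2,$$
by the projection inequality and (a). So if all phases end, then $\mathsf{CCV}_T\ge(m-1)h/2$.

Suppose instead that the adversary freezes in phase $j$. Then $z_j$ is feasible. Every round has $g_t(x_t)\ge\|x_t-\hat x_t\|$, and $f_t(\hat x_t)\ge0$ by (a) and (b). The first $n_j$ rounds of phase $j$ have $f_t(\hat x_t)\ge\gamma_j/2$. Using (c),
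$$\begin{aligned}\mathsf{Regret}_T+\mathsf{CCV}_T&\ge\sum_t\big(f_t(\hat x_t)-f_t(z_j)\big)\ge\frac{n_j\gamma_j}2-\sum_{i<j}n_i\gamma_i\chi^{j-i}\\&\ge b_j\Big(1-3\sum_{r\ge1}7^{-r}\Big)=\frac{b_j}2>R+m .\end{aligned}$$
Hence $\mathsf{CCV}_T>m\ge mh$. ∎

Adding a constant to a loss does not change regret. So if the $F_j$ differ only by constants, the adversary can use one fixed loss and announce it in advance.

### 5.2 Lower Bound for a Fixed Linear Loss

We start from a paraboloid version of the layered packing of [1], placed in dimension $d-1$. Fix an integer $N\ge2$. List the $N^d$ *cells* $(a_i,u_i)\in[N^2]\times[N]^{d-2}$ in snake order. In this order $a_i$ is nondecreasing, and consecutive cells differ by one in a single coordinate. Define
$$y_i=\Big(\frac{u_i}N,\ \frac{\|u_i\|^2+a_i}{N^2}\Big)\in\mathbb R^{d-1},$$
$$\varphi_i(y)=y^{(d-1)}-\frac2N\big\langle u_i,(y^{(1)},\dots,y^{(d-2)})\big\rangle+\frac{\|u_i\|^2-a_i}{N^2},$$
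where superscripts denote coordinates. The points are bounded by $C$, and the functions are $C$-Lipschitz. Direct substitution gives $\varphi_i(y_{i'})=D_{ii'}/N^2$, where
$$D_{ii'}=\|u_{i'}-u_i\|^2+a_{i'}-a_i,\qquad 1\le D_{ii'}\le(i'-i)^2\quad\text{for }i'>i.\tag{5.1}$$

**Theorem 5.3.** For $d\ge3$ and regret budget at most $T^{1-\delta}$, a fixed linear loss forces $\mathsf{CCV}_T=\Omega((\log T)^{1-2/d})$.

**Proof.** We use the last coordinate to encode the order of the targets. Put $m=N^d$ and $h=N^{-2}$. For $(y,\sigma)\in\mathbb R^{d-1}\times\mathbb R$, define
$$z_j=(y_j,2^{j-m}),\qquad\psi_j(y,\sigma)=\varphi_j(y),\qquad F_j(y,\sigma)=\sigma-2^{j-m},\qquad\gamma_j=2^{j-m-1}.$$
Condition (a) follows from (5.1). For $l>j$,
$$(l-j)^2\le F_j(z_l)/\gamma_j=2(2^{l-j}-1)\le4^{l-j}.$$
Together with (5.1), this gives (b) and (c), with $\chi$ depending only on $d$. The $F_j$ differ by constants. Taking $N=\lfloor(c\log T)^{1/d}\rfloor$ in Lemma 5.2 gives $\mathsf{CCV}_T\ge cN^{d-2}$. ∎

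### 5.3 Lower Bound for Rank $d-1$

The logarithm in Lemma 4.1 counts the dyadic angles between a cut and $E$. We now make one cut at each such angle in every cell.

**Theorem 5.4.** For $d\ge2$ and regret budget at most $T^{1-\delta}$, linear losses of rank $d-1$ force $\mathsf{CCV}_T=\Omega((\log T)^{1-2/d}(\log\log T)^{2/d})$. For $d=2$, one fixed linear loss suffices.

**Proof.** Let $r$ be even, and put $N=2^{r/2}$, $m=rN^d$ and $h=1/(4N^2)$. Index the targets lexicographically by pairs $j=(i,s)$. Here $i$ is a cell, and $s$ runs through $2^{1-r},\dots,\frac12,1$ in increasing order. Let $\mathbf e$ be the last basis vector of $\mathbb R^{d-1}$, and define
$$z_j=(y_i+hs\,\mathbf e,\ s),\qquad F_j(y,\sigma)=\varphi_i(y)-hs,$$
$$\psi_j(y,\sigma)=F_j(y,\sigma)+2h\Big(\frac\sigma s-1\Big),\qquad\gamma_j=\frac{hs}3 .$$
Both functions vanish at $z_j$. They are $C$-Lipschitz because $s\ge N^{-2}$. The losses do not depend on $\sigma$, so they have rank $d-1$. When $d=2$ they differ only by constants.

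For a later index $l=(i',s')$,
$$F_j(z_l)=h\,(4D_{ii'}+s'-s).$$

*Condition (a).* If $i'=i$, then $s'\ge2s$ and $\psi_j(z_l)\ge2h$. If $i'>i$, then $F_j(z_l)\ge3h$ and $\psi_j(z_l)\ge h$.

*Condition (b).* In both cases $F_j(z_l)\ge h|s'-s|$. Therefore
$$s\,\psi_j(z_l)=sF_j(z_l)+2h(s'-s)\le3F_j(z_l).$$

*Condition (c).* If $i'=i$, then $F_j(z_l)/\gamma_j=3(2^{l-j}-1)$. If $i'>i$, then $l-j\ge\log_2(1/s)+(i'-i)$, and (5.1) gives
$$F_j(z_l)/\gamma_j\le15(i'-i)^2/s\le15\cdot4^{l-j}\le60^{l-j}.$$

Also $\gamma_j\ge N^{-4}/12\ge60^{-m}$. So this is a ladder with $\chi$ depending only on $d$.

Take the largest even $r$ with $m\le c\log T$. Then $m=\Theta(\log T)$ and $r=\Theta(\log\log T)$. Lemma 5.2 forces violation of order $rN^{d-2}=m^{1-2/d}r^{2/d}$. ∎

Rotating these constructions so that their gradients lie in $E$, and combining them with Theorem 4.5, proves Theorem 1.3.

### 5.4 Lower Bound for a Fixed Convex Loss in the Plane

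**Proof of Theorem 1.4.** We build a planar curve with a line through each point that separates the curve's past from its future. The separation margins will add up to a power of the number of targets.

*The curve.* Fix an integer $N\ge1$, and put $\varepsilon=1/600$, $\lambda_r=4^r$ and $w_r=(1+\varepsilon)^r$. For $1\le r\le N$, define $a_r>0$ by
$$\tfrac12a_r^2\lambda_r=w_r-w_{r-1}=\varepsilon w_{r-1}.$$
Let $u_r(t)=a_r\cos\lambda_rt$ and $p_r(t)=a_r\sin\lambda_rt$. Put $u=\sum_ru_r$ and $p=\sum_rp_r$. Since $a_r^2\le\varepsilon2^{-r}$, both $|u|$ and $|p|$ are at most $1$. For $s,t\in[0,1]$, define
$$y(t)=w_Nt+\int_0^tp\,du,\qquad z(t)=(u(t),y(t)),$$
$$\psi^s(x)=x^{(2)}-y(s)-p(s)\big(x^{(1)}-u(s)\big).$$

**Claim 5.5.** Let $\tau=|t-s|$, and suppose $4^{-b-1}<\tau\le4^{-b}$ for an integer $0\le b\le N$. Then
$$\frac{w_b}2\le\frac{\psi^s(z(t))}{t-s}\le\frac{3w_b}2 .$$

*Proof.* We have
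$$\psi^s(z(t))=w_N(t-s)+\sum_{r,r'}I_{rr'},\qquad I_{rr'}=\int_s^t(p_r-p_r(s))\,du_{r'} .$$
Put $\mu_r=a_r\min\{1,\lambda_r\tau\}$. Between $s$ and $t$, the oscillations of $u_r$ and $p_r$ are at most $2\mu_r$. For $r\le b$, their total variations are at most $\mu_r$. Hence $|I_{rr'}|\le2\mu_r\mu_{r'}$ when $r'\le b$. Integration by parts gives the same bound when $r\le b$.

Now let $r,r'>b$, so that $\mu_r=a_r$ and $\mu_{r'}=a_{r'}$. The term containing $p_r(s)$ is at most $2a_ra_{r'}$ in absolute value. The other term is
$$\int_s^tp_r\,du_{r'}=-\frac{a_ra_{r'}\lambda_{r'}}2\int_s^t\big(\cos((\lambda_r-\lambda_{r'})x)-\cos((\lambda_r+\lambda_{r'})x)\big)\,dx .$$
If $r\ne r'$, this is at most $3a_ra_{r'}$ in absolute value. If $r=r'$, it is within $a_r^2$ of $-(w_r-w_{r-1})(t-s)$. These diagonal terms telescope, leaving
$$|\psi^s(z(t))-w_b(t-s)|\le5\Big(\sum_r\mu_r\Big)^2 .$$

Finally, $\mu_r^2\le2\varepsilon w_b\tau\,4^{r-b}$ for $r\le b$, and $\mu_r^2\le2\varepsilon w_b\tau\,2^{b+1-r}$ for $r>b$. Summing the square roots gives $(\sum_r\mu_r)^2\le60\varepsilon w_b\tau$. The error is therefore at most $w_b\tau/2$. ∎

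*The ladder.* Put $m=4^N$ and $h=w_N/(8m)$. For $1\le j\le m$, put $z_j=z(j/m)$ and $\psi_j=\psi^{j/m}$. The sequence $w_b4^{-b}$ is decreasing, so the claim gives
$$h\le\operatorname{sign}(l-j)\,\psi_j(z_l)\le12h\,|l-j|\qquad(l\ne j).\tag{5.2}$$
The claim with $s=0$ also gives $|y(j/m)|\le3/2$, so the points are bounded.

Define the convex, $\sqrt2$-Lipschitz function
$$f(x)=\max_{1\le i\le m}13^{\,i-m}\big(\psi_i(x)+h\big),$$
and put $\gamma_j=13^{j-m}h$. We evaluate $f$ at $z_j$ using (5.2). The terms with $i>j$ are nonpositive. Each term with $i<j$ is at most $13^{i-m}h(1+12(j-i))\le\gamma_j$. Hence $f(z_j)=\gamma_j$.

Set $F_j=f-\gamma_j$. Then $F_j\ge\gamma_j\psi_j/h$ everywhere, $F_j(z_l)\le13^{l-j}\gamma_j$ for $l>j$, and $\gamma_j\ge26^{-m}$. This is an $(m,h,26)$-ladder whose losses differ by constants.

Take the largest $N$ with $4^N\le c\log T$. Lemma 5.2 forces violation of order $mh=m^\alpha/8$, where $\alpha=\log_4(1+\varepsilon)>0$. ∎

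## 6 Conclusion and an Open Problem

Adversarial constraints force unbounded violation even when the loss is one known linear function. The exact rate is $\log\log T$ in the plane and $(\log T)^{1-2/d}$ in higher dimensions. Adversarial losses of rank up to $d-2$ add only a constant factor to this rate. For $d\ge3$, rank $d-1$ adds a factor $(\log\log T)^{2/d}$. The larger exponent in [1] requires losses that use every direction.

Theorem 1.4 shows that a fixed loss of full rank behaves differently, but it gives only a lower bound, and its exponent is not optimized. Determining the minimax violation for an arbitrary fixed convex loss remains open, even for $d=2$.

## A Appendix: Proof of Lemma 3.2

Let $x^\circ$ minimize $G$. For $r\ge1$ and $x\in L_r$, convexity gives $G(x^\circ+(x-x^\circ)/r)\le2G_{\min}$. Hence
$$L_r\subseteq x^\circ+r(L_2-x^\circ).\tag{A.1}$$
In particular $|L_r|\le r^d|L_2|$. Since $q=d+1$, the layer-cake formula yields
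$$\int_KG^{-q}=G_{\min}^{-q}\int_1^\infty qr^{-q-1}|L_r|\,dr\le qG_{\min}^{-q}|L_2|,$$
which is (3.1). Consequently,
$$(2G_{\min})^{-q-1}|L_2|\le\int_KG^{-q-1}\le qG_{\min}^{-q-1}|L_2| .$$

Let $\mu$ be the probability measure on $K$ with density proportional to $G^{-q-1}$, and put $A_0=q2^{q+1}$. The last two displays show that $\int G\,d\mu\le A_0G_{\min}$. They also show that $\mu$ dominates $A_0^{-1}$ times the uniform distribution on $L_2$.

Let $b$ be the centroid of $L_2$, and fix $z\in L_2$. Replace this uniform component of $\mu$ by a point mass of the same weight at $z$. The result is a probability measure on $K$ with barycenter $\bar x+(z-b)/A_0$. Under it, the mean of $G$ is at most $(A_0+1)G_{\min}$. By Jensen's inequality,
$$\bar x+A_0^{-1}(L_2-b)\subseteq L_{A_0+1}.$$

Minkowski's inclusion gives $\Delta\subseteq(d+1)(L_2-b)$. This proves the first inclusion in (3.2), with $A=(d+1)A_0$. In particular $\bar x\in L_A$. Finally, (A.1) gives $L_A-L_A\subseteq A\Delta$, which proves the second inclusion. ∎
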